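# Vanishing Curvature in Deep Random Networks from Second Moments Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Orvieto et al. (2021) showed that the expected gradient and Hessian of a randomly initialized linear or ReLU network scale exponentially with depth, and that the diagonal Hessian blocks vanish at twice the exponential rate of the others. Their proof tracks fourth moments through the network and lets the width tend to infinity. We give a short proof that uses one second-moment estimate. Redrawing the weights of the differentiated layers turns each derivative of the output into a forward pass, and the theorem then follows from the Cauchy–Schwarz inequality. The bounds have explicit constants, hold at every width and depth, and require only symmetric weights of finite variance.

## 1 Introduction and related work

In a random network of width $d$ and weight variance $\sigma^2$, each layer multiplies the mean squared norm of the signal by

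$$\rho:=p\,d\,\sigma^2,$$

where $p=1$ for linear networks and $p=1/2$ for ReLU networks (Glorot and Bengio, 2010; He et al., 2015). The main theorem of Orvieto et al. (2021, Thm. 10) says that the same number governs curvature. At depth $L$, the gradient and the off-diagonal Hessian blocks have expected norm $\mathcal O(\rho^{L/2})$, and the diagonal blocks have expected norm $\mathcal O(\rho^{L})$.

These rates describe the regime $\rho\le1$, and the first fails outside it (see Section 3). The full statement, which covers every $\rho$, is in their Props. 22 and 24. For layers $k\neq\ell$,

$$
\begin{aligned}
\mathbb E\|\nabla_k\mathcal L\|&\lesssim \rho^{\frac{L-1}{2}}+\rho^{\frac{2L-1}{2}},\\
\mathbb E\|H^{kk}\|&\lesssim \rho^{L-1},\\
\mathbb E\|H^{k\ell}\|&\lesssim \rho^{\frac{L-2}{2}}+\rho^{L-1}.
\end{aligned}\tag{1}
$$

There $d\to\infty$, and polynomial prefactors are suppressed.

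The original proof consists of thirteen statements. It writes the Hessian in terms of Kronecker products, cuts these into pieces of the network, and bounds the pieces separately. A product of up to four pieces calls for fourth moments. These obey a coupled recursion involving the kurtosis, which is controlled by sending the width to infinity. Our proof does not cut the network. Every term of the gradient and Hessian is a product of just *two* factors, each a residual or a derivative of the output, and both factors have easy second moments.

The ingredients have precedents. The sign symmetry behind the factor $1/2$ is used by He et al. (2015). Hanin and Nica (2020a, Prop. 2) develop it into a decoupling of gates and weights for atomless distributions. We need it only for a single row. For first derivatives, second moments were computed through path expansions by Hanin and Nica (2020b) and Littwin et al. (2020). The forward–backward duality of the latter, stated for Gaussian weights and scalar output, is the closest antecedent of our Lemma 2. Measuring a Frobenius norm with random probes is the idea of Hutchinson (1989), and product probes appear in Bujanović and Kressner (2021).

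At second order, Iyer et al. (2023) estimate the mean *squared* norm of the Hessian by recursions over layers. Their result is for Gaussian ReLU networks with scalar output, and its error constant depends on depth, so it does not give (1) in general.

This note contributes the following:

- It proves (1) from one lemma, with no fourth moments, path expansions or limits.
- It removes the large-width and fourth-moment hypotheses, and obtains the accompanying eigenvalue bound by the same argument.
- It gives lower bounds showing that, for i.i.d. outer layers, the one factor that grows with width is necessary.

## 2 Notation and setting

Let $\phi(t)=t$ or $\phi(t)=\max\{t,0\}$. Given $A\in\mathbb R^{d\times d_{in}}$, $B\in\mathbb R^{d_{out}\times d}$ and $W^1,\dots,W^L\in\mathbb R^{d\times d}$, the network and the loss are

$$h^0=\phi(Ax),\qquad h^\ell=\phi(W^\ell h^{\ell-1}),\qquad F(x)=Bh^L,\qquad \mathcal L=\frac1{2n}\sum_{i=1}^n\|F(x_i)-y_i\|^2 .$$

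The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $\nabla_k\mathcal L=\partial\mathcal L/\partial W^k$ and $H^{k\ell}=\partial^2\mathcal L/\partial W^k\partial W^\ell$.

**Assumption 1 (Initialization).** *The entries of $W^1,\dots,W^L$ are i.i.d. from a symmetric law $\mathcal P$ with variance $0<\sigma^2<\infty$. The matrices $A$ and $B$ are deterministic or square integrable, and $A,B,W^1,\dots,W^L$ are independent.*

Let $(x,y)$ be a training pair drawn uniformly and independently of the weights. Expectations include this draw. Put

$$\alpha^2:=\mathbb E\|\phi(Ax)\|^2,\qquad \beta^2:=\|\mathbb E\,B^\top B\|_{\mathrm{op}},\qquad Y^2:=\mathbb E\|y\|^2,\qquad m:=\alpha\beta\,\rho^{L/2}.$$

Of these four numbers, only $m$ depends on the depth.

**Derivatives.** Let $D^\ell$ be the diagonal gate matrix of layer $\ell$. It is the identity in the linear case, and $D^\ell_{ii}=\mathbf 1\{(W^\ell h^{\ell-1})_i>0\}$ in the ReLU case. Then $F=T(W^1,\dots,W^L)$ for the multilinear map

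$$T(U^1,\dots,U^L):=B\,D^LU^L\cdots D^1U^1h^0 .$$

As in Orvieto et al. (2021) and in backpropagation, derivatives of $F$ are taken with the gates held fixed, so they are derivatives of $T$. If $\mathcal P$ has no atoms, they are almost surely the classical derivatives (App. A).

For $S\subseteq\{1,\dots,L\}$, let $J_S$ be the $d_{out}\times d^{2|S|}$ matrix of all derivatives of $F$ with respect to one weight from each layer in $S$. Thus $J_\emptyset=F$. We abbreviate $J_k=J_{\{k\}}$ and $J_{k\ell}=J_{\{k,\ell\}}$. Differentiating $F$ twice within one layer gives zero.

## 3 The idea on neural chains

Take a linear network with $d=1$ and $A=B=1$, so that $F=w_L\cdots w_1x$ and $\rho=\sigma^2$. Differentiation deletes factors:

$$J_S=x\prod_{j\notin S}w_j .$$

Filling each gap with a fresh sample from $\mathcal P$ multiplies the second moment by $\sigma^{2|S|}$, and the result is again a forward pass. Hence $\sigma^{2|S|}\,\mathbb E J_S^2=\mathbb E F^2$. The next section applies this device at any width.

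The chain also shows why (1) needs two terms. For $x=1$ and $y=0$ we have $\nabla_k\mathcal L=w_k\prod_{j\ne k}w_j^2$, so $\mathbb E|\nabla_k\mathcal L|=\rho^{L-1}\,\mathbb E|w_k|$. This is not $\mathcal O(\rho^{L/2})$ when $\rho>1$.

## 4 Vanishing curvature at arbitrary width

**Lemma 2 (Derivatives as forward passes).** *Under Assumption 1, every $S\subseteq\{1,\dots,L\}$ satisfies*

$$\mathbb E\|J_S\|^2\le\sigma^{-2|S|}\,m^2 .$$

*Proof.* For $\ell\in S$, let $U^\ell$ be a fresh independent copy of $W^\ell$. For $\ell\notin S$, let $U^\ell=W^\ell$. The gates remain those of the original network.

By multilinearity, $T(U)$ is the linear combination of the columns of $J_S$ whose coefficients are the monomials $\prod_{\ell\in S}U^\ell_{i_\ell j_\ell}$. These monomials are independent of $J_S$, are pairwise orthogonal, and have second moment $\sigma^{2|S|}$. Therefore

$$\mathbb E\|T(U)\|^2=\sigma^{2|S|}\,\mathbb E\|J_S\|^2. \tag{2}$$

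Now $T(U)=Bv^L$, where $v^0=h^0$ and $v^\ell=D^\ell U^\ell v^{\ell-1}$. Condition on $x$, $A$ and all $W^j,U^j$ with $j<\ell$. This fixes $h=h^{\ell-1}$ and $v=v^{\ell-1}$. Let $w$ and $u$ be the $i$-th rows of $W^\ell$ and $U^\ell$. In the linear case,

$$\mathbb E(v^\ell_i)^2=\mathbb E(u\cdot v)^2=\sigma^2\|v\|^2.$$

In the ReLU case we use that $(w,u)$ and $(-w,-u)$ have the same law, whether or not $\ell\in S$:

$$\mathbb E(v_i^\ell)^2=\mathbb E\big[\mathbf 1\{w\cdot h>0\}(u\cdot v)^2\big]=\tfrac12\,\mathbb E\big[\mathbf 1\{w\cdot h\neq0\}(u\cdot v)^2\big]\le\tfrac12\sigma^2\|v\|^2. \tag{3}$$

Summing over $i$ and removing the conditioning gives $\mathbb E\|v^\ell\|^2\le\rho\,\mathbb E\|v^{\ell-1}\|^2$ in both cases. Since $B$ is independent of $v^L$,

$$\mathbb E\|T(U)\|^2\le\beta^2\,\mathbb E\|v^L\|^2\le\beta^2\rho^L\alpha^2=m^2 .$$

Together with (2), this is the claim. ∎

**Theorem 3 (Expected gradient and Hessian norms).** *Under Assumption 1, for linear and ReLU networks of any width and depth, and for all $k\ne\ell$,*

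$$\mathbb E\|\nabla_k\mathcal L\|\le\frac{m(Y+m)}{\sigma},\qquad \mathbb E\|H^{kk}\|\le\frac{m^2}{\sigma^2},\qquad \mathbb E\|H^{k\ell}\|\le\frac{m(Y+2m)}{\sigma^2}.$$

*Proof.* The loss is an average over training pairs. By the triangle inequality, it suffices to treat $\frac12\|r\|^2$ for the random pair $(x,y)$, where $r=F-y$. By the chain rule, its gradient, diagonal block and off-diagonal block are

$$J_k^\top r,\qquad J_k^\top J_k,\qquad J_k^\top J_\ell+J_{k\ell}^\top r, \tag{4}$$

where the $d^4$ entries of $J_{k\ell}^\top r$ are arranged as a $d^2\times d^2$ matrix. By Lemma 2, the norms of $r$, $J_k$ and $J_{k\ell}$ have root mean square at most $Y+m$, $m/\sigma$ and $m/\sigma^2$, respectively. Apply

$$\mathbb E\|M^\top N\|\le\mathbb E\big[\|M\|\,\|N\|\big]\le\big(\mathbb E\|M\|^2\;\mathbb E\|N\|^2\big)^{1/2}$$

to each product in (4). ∎

**Recovering the original rates.** Substituting $m=\alpha\beta\rho^{L/2}$ and $\sigma^{-2}=pd/\rho$ gives

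$$
\begin{aligned}
\mathbb E\|\nabla_k\mathcal L\|&\le\sqrt{pd}\,\Big(\alpha\beta Y\rho^{\frac{L-1}2}+\alpha^2\beta^2\rho^{\frac{2L-1}2}\Big),\\
\mathbb E\|H^{kk}\|&\le pd\,\alpha^2\beta^2\rho^{L-1},\\
\mathbb E\|H^{k\ell}\|&\le pd\,\Big(\alpha\beta Y\rho^{\frac{L-2}2}+2\alpha^2\beta^2\rho^{L-1}\Big).
\end{aligned}
$$

This is (1), term by term. For $\rho\le1$, the three bounds are $\mathcal O(\rho^{L/2})$, $\mathcal O(\rho^{L})$ and $\mathcal O(\rho^{L/2})$.

The eigenvalue estimate of Orvieto et al. (2021, Cor. 11) follows in the same way, without Gershgorin's theorem.

**Corollary 4 (Eigenvalues).** *Under Assumption 1, the full Hessian $H=(H^{k\ell})_{k,\ell}$ satisfies*

$$\mathbb E\max_i|\lambda_i(H)|\le\mathbb E\|H\|\le\frac{L\,m(Y+2m)}{\sigma^2}.$$

*For $\rho\le1$, this is $Ld\cdot\mathcal O(\rho^{L/2})$.*

*Proof.* The Frobenius norm bounds every eigenvalue. The first and second derivatives of $F$ with respect to all layers have squared norms $\sum_k\|J_k\|^2$ and $\sum_{k\ne\ell}\|J_{k\ell}\|^2$. By Lemma 2, their root mean square norms are at most $\sqrt L\,m/\sigma$ and $Lm/\sigma^2$. The chain rule and Cauchy–Schwarz, used as above, give $\mathbb E\|H\|\le Lm^2/\sigma^2+(Y+m)Lm/\sigma^2$. ∎

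**Dependence on width.** The appendix of Orvieto et al. (2021) also draws the entries of $A$ and $B$ i.i.d. from $\mathcal P$. In that case $\alpha^2=\rho\,\mathbb E\|x\|^2$ and $\beta^2=d_{out}\sigma^2$. With $c^2:=d_{out}\,\mathbb E\|x\|^2$, we get $m=c\,\sigma\rho^{(L+1)/2}$, and Theorem 3 becomes

$$
\begin{aligned}
\mathbb E\|\nabla_k\mathcal L\|&\le cY\rho^{\frac{L+1}2}+c^2\sigma\rho^{L+1},\\
\mathbb E\|H^{kk}\|&\le c^2\rho^{L+1},\\
\mathbb E\|H^{k\ell}\|&\le cY\sqrt{pd}\,\rho^{\frac L2}+2c^2\rho^{L+1}.
\end{aligned}\tag{5}
$$

At fixed $\rho$, the only factor that grows with width is $\sqrt{pd}$. It cannot be removed (App. B).

**Consequences for standard initializations.** The LeCun choice $\sigma^2=1/(3d)$ gives $\rho=p/3$. By (5) and Corollary 4, the gradient and the whole Hessian spectrum then vanish exponentially in expectation, at any width that is at most polynomial in $L$. The Xavier and He choices give $\rho=1$, so the bounds on each block are independent of depth. Both conclusions include networks much deeper than they are wide, where fourth moments can exceed squared second moments by a factor exponential in $L/d$.

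## 5 Conclusion and outlook

The expected gradient and curvature at initialization are controlled by the recursion that controls the forward signal. Once the differentiated layers are redrawn, one induction covers the output and all its derivatives.

Theorem 3 concerns expectations. In narrow networks typical values can be much smaller, as Orvieto et al. (2021) emphasize. It would be interesting to see whether the redrawing argument also gives sharp estimates for typical Hessians.

## References

- Z. Bujanović and D. Kressner. Norm and trace estimation with random rank-one vectors. *SIAM J. Matrix Anal. Appl.*, 2021.
- X. Glorot and Y. Bengio. Understanding the difficulty of training deep feedforward neural networks. *AISTATS*, 2010.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*, 2020a. arXiv:1812.05994.
- B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020b. arXiv:1909.05989.
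- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. *ICCV*, 2015.
- M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1989.
- G. Iyer, B. Hanin and D. Rolnick. Maximal initial learning rates in deep ReLU networks. *ICML*, 2023. arXiv:2212.07295.
- E. Littwin, T. Galanti and L. Wolf. On random kernels of residual architectures. arXiv:2001.10460, 2020.
- A. Orvieto, J. Kohler, D. Pavllo, T. Hofmann and A. Lucchi. Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763, 2021. Our numbering and comparisons refer to this preprint. A conference version appeared as *Vanishing curvature in randomly initialized deep ReLU networks*, AISTATS 2022, PMLR 151:7942–7975.

## Appendix A: Derivatives of ReLU networks

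Suppose $\mathcal P$ has no atoms, and fix a training input. Almost surely, every layer $\ell\geq 1$ with $h^{\ell-1}\ne0$ has only nonzero preactivations.

If no $h^\ell$ vanishes, all gates are locally constant in the weights, so $F=T$ near the initialization. Otherwise, let $\ell$ be the first index with $h^\ell=0$. If $\ell=0$, then $F$ and $T$ vanish identically. If $\ell\geq1$, all preactivations of layer $\ell$ are strictly negative, so $F$ and $T$ both vanish near the initialization. In every case the derivatives of Section 2 are the classical ones.

## Appendix B: Lower bounds

This appendix is not used in Section 4.

**Proposition 5 (Sharpness).** *Under Assumption 1, let the entries of $A$ and $B$ also be i.i.d. from $\mathcal P$.*

*(a) If $\mathcal P$ has no atoms, then Lemma 2 holds with equality for both activations, and*

$$\mathbb E\|H^{kk}\|\ge\frac{1}{\sqrt{n\,d_{out}}}\,\frac{m^2}{\sigma^2}.$$

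*(b) If the network is linear, $\mathcal P$ is Gaussian and $n=d_{out}=1$, then for $k\ne\ell$,*

$$\mathbb E\|\nabla_k\mathcal L\|\ge\frac m\sigma\max\Big\{e^{-(L+1)/d}\,Y,\ \sqrt{2/\pi}\;m\Big\},\qquad \mathbb E\|H^{k\ell}\|\ge e^{-L/d}\,\frac{mY}{\sigma^2}.$$

*Proof.* (a) Consider (3). If $h\neq0$, then $w\cdot h\ne0$ almost surely. If $h=0$, then $v=0$, because either $\ell=1$ and $v=h$, or $D^{\ell-1}=0$. So (3) is an equality. Since $\mathbb E\,B^\top B=\beta^2I$, the remaining steps of Lemma 2 are equalities too.

The block $H^{kk}$ is the average of $J_k^\top J_k$ over the training inputs. It is therefore positive semidefinite, with rank at most $n\,d_{out}$ and expected trace $m^2/\sigma^2$. The bound follows from $\operatorname{tr}H^{kk}\le\sqrt{n\,d_{out}}\,\|H^{kk}\|$.

(b) Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and set $\theta=\mathbb E\|g\|/\sqrt d$. Hölder's inequality gives

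$$d^3=(\mathbb E\|g\|^2)^3\le(\mathbb E\|g\|)^2\,\mathbb E\|g\|^4=\theta^2d^2(d+2).$$

Hence $\theta\ge(1+2/d)^{-1/2}\ge e^{-1/d}$. An independent matrix with $d$ rows and i.i.d. $\mathcal N(0,\sigma^2)$ entries multiplies the expected norm of a vector by $\theta\sqrt\rho$.

By symmetry of $H$, we may take $k<\ell$ for the off-diagonal block. Then

$$
\begin{aligned}
\|J_k\|&=\|BW^L\cdots W^{k+1}\|\;\|W^{k-1}\cdots W^1Ax\|,\\
\|J_{k\ell}\|&=\|BW^L\cdots W^{\ell+1}\|\;\|W^{\ell-1}\cdots W^{k+1}\|\;\|W^{k-1}\cdots W^1Ax\|,
\end{aligned}
$$

where empty products are the identity. The factors in each line are independent. Transpose the factors containing $B$, and bound the middle factor of the second line by $\|M\|\ge d^{-1/2}\sum_j\|Me_j\|$. This yields

$$\mathbb E\|J_k\|=(\theta\sqrt\rho)^{L+1}\|x\|=\theta^{L+1}\frac m\sigma,\qquad \mathbb E\|J_{k\ell}\|\ge\sqrt d\,(\theta\sqrt\rho)^{L}\|x\|=\theta^L\frac m{\sigma^2}. \tag{6}$$

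Let $\mathbb E_k$ denote expectation over $W^k$ alone. The matrices $J_k$ and $J_{k\ell}$ do not depend on $W^k$, while $F$ and $J_\ell$ are linear in it. By (4), $\mathbb E_kH^{k\ell}$ is $-yJ_{k\ell}$ arranged as a matrix. Jensen's inequality and (6) give the bound on $H^{k\ell}$.

Under $\mathbb E_k$, the output $F$ is a centered Gaussian with standard deviation $\sigma\|J_k\|$. Jensen's inequality and symmetry give

$$\mathbb E_k|F-y|\ge\max\{|y|,\ \mathbb E_k|F|\}=\max\big\{Y,\ \sqrt{2/\pi}\,\sigma\|J_k\|\big\}.$$

Multiply by $\|J_k\|$ and take expectations. The gradient bound follows from (6) and the identity $\mathbb E\|J_k\|^2=m^2/\sigma^2$ of part (a). ∎
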